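# The Ksum test controls the error of Mahalanobis diffusion maps on delta-nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The target measure Mahalanobis diffusion map (`tm-mmap`) computes committors and transition rates on a point cloud. It was observed to work best when the cloud is thinned to a delta-net, with a heuristic called the Ksum test supplying a nearly optimal bandwidth $\epsilon$. A delta-net has no prescribed sampling density, so the usual convergence theory does not apply. We analyze `tm-mmap` on an arbitrary $\delta$-net of a flat torus, with smooth coefficients, fixed temperature, an untruncated kernel, and $\epsilon$ between $4\delta^2$ and a small constant. We show that the Ksum test is an error estimator. The amount by which its slope falls short of half the dimension bounds the errors in the committor, the current, the rate and the partition function, up to $O(\sqrt\epsilon)$. The same quantity at bandwidth $2\epsilon$ bounds the last of these errors from below. Moreover, the errors at all dyadic bandwidths have a sum bounded independently of the net. A penalized Ksum test is therefore consistent on all nets, with error $O(1/\log(1/\delta))$. This rate is sharp over a wide window of bandwidths, and no rule $\delta^2\ll\epsilon(\delta)\ll1$ fixed in advance is consistent on all nets. For nets extracted from Poisson samples of polynomial size with a positive Lipschitz density, the same test attains the rate $(\delta\log(1/\delta))^{d/(d+1)}$.

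## I. Introduction

Conformational changes of a molecule are too rare to be counted efficiently in a direct simulation. Transition path theory [2] reduces their description to one boundary value problem, whose solution is the committor. When there are more than two or three collective variables, it is attractive to solve this problem on simulation data rather than on a mesh.

Diffusion maps [3] provide such a discretization. The Mahalanobis kernel [4] accounts for a variable diffusion tensor. The target measure normalization [5] divides by a kernel density estimate to remove the influence of the sampling. Evans, Cameron and Tiwary [1] combined the two into the algorithm `tm-mmap` and made three empirical observations. Thinning the data to a delta-net [6] gave the best results. On a delta-net, the computed rate stayed accurate over a long range of bandwidths. Finally, the Ksum test [7, 8], which knows nothing about the free energy or the metastable states, picked a nearly optimal bandwidth.

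The available theory does not explain these observations. Sule, Evans and Cameron [9] obtained sharp consistency estimates for the isotropic algorithm on $N$ independent samples with $N\epsilon^{2+d/2}/\log N\to\infty$, and left the interplay of $N$, $\epsilon$ and $\delta$ for future work. The spectral results of Refs. [10–12] also concern independent samples. On arbitrary separated nets, Fujiwara [13] showed that graph eigenvalues are correct up to constant factors. Burago, Ivanov and Kurylev [14] proved convergence on arbitrary nets, provided that each point is weighted by the volume of a cell around it. The weights of `tm-mmap` need not approximate such volumes. As for the Ksum slope, a local version has been analyzed as an estimator of dimension [15], and the slope has been interpreted as a Dirichlet energy of the coordinates [16]. We know of no result that relates it to the error of a computed solution.

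Here we ask *whether the Ksum curve of a given data set determines how wrong `tm-mmap` is on that data set*. In the setting of Section II, it does. If $D(\epsilon)$ is $d/2$ minus the Ksum slope, then

$$
c\,|D(2\epsilon)|-C\sqrt\epsilon\;\le\;\mathrm{Err}(\epsilon)\;\le\;C\big(|D(\epsilon)|+\sqrt\epsilon\big),
$$

where $\mathrm{Err}$ collects the errors in the rate, the partition function, the committor and the current. The inequality is deterministic and holds on every delta-net. It implies that only boundedly many dyadic bandwidths can be bad, although any prescribed bandwidth in the range $\delta^2\ll\epsilon\ll1$ is bad for some net.

Section II recalls the algorithm and states the assumptions. Section III gives the error estimate and its consequences for the choice of $\epsilon$. Sections IV and V treat worst-case nets and random nets. Limitations are discussed in Section VI, and Section VII concludes. The proofs of the theorems are in Appendices A–C.

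## II. Background

### A. Transition path theory in collective variables

Consider the reversible diffusion with generator $\beta^{-1}\mu^{-1}\nabla\cdot(\mu M\nabla\,\cdot\,)$ on $\Omega$. Here $\mu=e^{-\beta F}$ is the target measure and $M$ is the diffusion matrix, with determinant $|M|$.

**Assumption 1.** $\Omega=\mathbb R^d/(2\pi\mathbb Z)^d$. The functions $F$ and $M$ are smooth, and $M$ is symmetric positive definite. The reactant and product sets $A$ and $B$ are disjoint, and each is the closure of a nonempty open set with smooth boundary.

Let $\Omega_{AB}=\Omega\setminus(A\cup B)$. The committor $q$ equals $0$ on $A$ and $1$ on $B$, and solves $\nabla\cdot(\mu M\nabla q)=0$ in $\Omega_{AB}$. It is Lipschitz on $\Omega$ and smooth up to the boundary in $\Omega_{AB}$. With

$$
Z=\int_\Omega\mu\,dx,\qquad \mathcal E(u,v)=\int_\Omega\mu\,\nabla u^\top M\nabla v\,dx,
$$

the transition rate is $\nu=\mathcal E(q,q)/(\beta Z)$ and the reactive current is $\mathcal J=\mu M\nabla q/(\beta Z)$. We set $\nabla q=0$ on $A\cup B$.

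### B. Target measure Mahalanobis diffusion map

The input is a data set $X=\{x_i\}_{i=1}^N$ and a bandwidth $\epsilon$. The kernel is

$$
k_\epsilon(x,y)=\exp\Big(-\frac{(x-y)^\top[M^{-1}(x)+M^{-1}(y)](x-y)}{4\epsilon}\Big),
$$

where $x-y$ is the shortest periodic difference, with ties broken antisymmetrically. Put $\varphi=\mu^{1/2}|M|^{-1/4}$. The algorithm of Ref. [1] forms

$$
p_i=\frac{\sum_jk_\epsilon(x_i,x_j)}{N(2\pi\epsilon)^{d/2}|M(x_i)|^{1/2}},\qquad
P_{ij}=\frac{k_\epsilon(x_i,x_j)\varphi(x_j)/p_j}{\sum_lk_\epsilon(x_i,x_l)\varphi(x_l)/p_l},\qquad
L=\frac{P-I}{\epsilon}.
$$

The discrete committor $q_\epsilon$ solves $Lq_\epsilon=0$ on $X\cap\Omega_{AB}$ and equals $q$ at the other data points. The remaining outputs are

$$
Z_\epsilon=\frac1N\sum_i\frac{\mu(x_i)}{p_i},\qquad
\hat{\mathcal J}(x_i)=\frac{\mu(x_i)}{\beta Z_\epsilon}\sum_jL_{ij}\big(q_\epsilon(x_j)-q_\epsilon(x_i)\big)(x_j-x_i),
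$$

$$
\hat\nu=\frac1{\beta NZ_\epsilon}\sum_{x_i\in\Omega_{AB}}\frac{\mu(x_i)}{p_i}\sum_jL_{ij}\big(q_\epsilon(x_j)-q_\epsilon(x_i)\big)^2 .
$$

The rate formula printed in Ref. [1] has the prefactor $1/\#(X\cap\Omega_{AB})$. We use $1/(\beta N)$, which is what the quadrature of $\nu$ requires. The total error is

$$
\mathrm{Err}(\epsilon)=|\hat\nu-\nu|+|Z_\epsilon-Z|+\frac1N\sum_i|q_\epsilon(x_i)-q(x_i)|+\frac1N\sum_i|\hat{\mathcal J}(x_i)-\mathcal J(x_i)|^2 .
$$

### C. Delta-nets and the Ksum test

We call $X$ a *$\delta$-net* if its points are more than $\delta$ apart and every point of $\Omega$ is within $2\delta$ of $X$. The greedy algorithm of Refs. [1, 6] scans the raw data and keeps a point if it is farther than $\delta$ from all points kept so far. It returns a $\delta$-net whenever the raw data come within $\delta$ of every point of $\Omega$.

By a volume count, every $\delta$-net satisfies the following condition with $\Lambda=\Lambda(d)$.

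**Assumption 2.** The measure $\rho=N^{-1}\sum_i\delta_{x_i}$ gives mass between $\Lambda^{-1}r^d$ and $\Lambda r^d$ to every closed ball of radius $r\in[2\delta,1]$.

The positive constants $c,C,\epsilon_0,\delta_0$ depend only on $d,\Lambda,\beta,F,M,A,B$. We always take $\delta\le\delta_0$, and we call $\epsilon$ *admissible* if $4\delta^2\le\epsilon\le\epsilon_0$.

The Ksum test maximizes the log–log slope of $S(\epsilon)=N^{-2}\sum_{i,j}k_\epsilon(x_i,x_j)$ over a list of powers of two. Equivalently, it minimizes the *slope deficit*

$$
D(\epsilon)=\frac d2-\frac{d\log S}{d\log\epsilon}.
$$

## III. Error control by the Ksum test

### A. The slope deficit as an error estimator

**Theorem 1.** *Let Assumptions 1 and 2 hold. For every admissible $\epsilon$,*

$$
\mathrm{Err}(\epsilon)\le C\big(|D(\epsilon)|+\sqrt\epsilon\big),\tag{1}
$$

$$
Z-Z_\epsilon\ge c\,|D(2\epsilon)|-C\sqrt\epsilon,\tag{2}
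$$

$$
D(\epsilon)\ge-C\sqrt\epsilon,\qquad \sum_{j\in\mathbb Z:\ 2^j\epsilon\ \text{admissible}}|D(2^j\epsilon)|\le C.\tag{3}
$$

The mechanism is easiest to see for $M=I$. Up to exponentially small terms,

$$
D(\epsilon)=\frac{\sum_k\frac12\epsilon|k|^2e^{-\epsilon|k|^2/2}|\hat\rho_k|^2}{\sum_ke^{-\epsilon|k|^2/2}|\hat\rho_k|^2},
$$

so $D(\epsilon)$ measures the fluctuations of the data at wavelengths near $\sqrt\epsilon$. These are the fluctuations that `tm-mmap` cannot handle. Longer ones are cancelled by the density estimate, and shorter ones are averaged out by the kernel. A bounded density has a bounded amount of $L^2$ mass to distribute among the wavelengths, which gives the Littlewood–Paley type bound (3).

### B. Choosing $\epsilon$

Besides the original test, we consider the *penalized Ksum test*. It returns a minimizer $\epsilon^\dagger$ of $|D(\epsilon)|+\sqrt\epsilon$ over the admissible powers of two.

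**Corollary 2.** *Let Assumptions 1 and 2 hold.*

*(a) The sum of $\mathrm{Err}(\epsilon)$ over the admissible powers of two is at most $C$. Hence at most $C/t$ of them have error above $t$. Also,*
$$\int_{4\delta^2}^{\epsilon_0}\mathrm{Err}(\epsilon)\,\frac{d\epsilon}\epsilon\le C.$$

*(b) Let the Ksum test select $\epsilon^*$ from a list of $n$ distinct admissible powers of two, the largest being $\epsilon_{\max}$. Then*
$$\mathrm{Err}(\epsilon^*)\le C\big(n^{-1}+\sqrt{\epsilon_{\max}}\big).$$
*Moreover, $\mathrm{Err}(\epsilon^*)\le C(\mathrm{Err}(\epsilon)+\sqrt{\epsilon_{\max}})$ for every admissible $\epsilon$ such that $2\epsilon$ is on the list.*

*(c) With the minimum taken over the admissible powers of two,*
$$\mathrm{Err}(\epsilon^\dagger)\le C\min_\epsilon\big(\mathrm{Err}(\epsilon)+\sqrt\epsilon\big)\le\frac{C}{\log(1/\delta)}.$$

*Proof.* By (1) and (3), the errors have a bounded sum along every admissible geometric sequence of ratio two. Integrating over its starting point completes (a).

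For every $\epsilon$ on the list, (3) gives
$$|D(\epsilon^*)|\le D(\epsilon^*)+C\sqrt{\epsilon^*}\le|D(\epsilon)|+C\sqrt{\epsilon_{\max}}.$$
Now (b) follows from (1), combined with (3) for the first bound and with (2) for the second.

If $2\epsilon$ is admissible, then
$$\mathrm{Err}(\epsilon^\dagger)\le C(|D(2\epsilon)|+\sqrt{2\epsilon})\le C(\mathrm{Err}(\epsilon)+\sqrt\epsilon).$$
Otherwise $\epsilon\ge\epsilon_0/2$, and the same conclusion holds because $\mathrm{Err}\le C$. The last bound in (c) follows from (a). ∎

Part (a) is a rigorous counterpart of the plateau observed in Ref. [1]. On a logarithmic bandwidth axis, the area between the computed rate and the true rate stays bounded, while the length of the axis grows like $\log(1/\delta)$.

## IV. Worst-case delta-nets

Summability is essentially the only constraint on where large errors can occur.

**Theorem 3.** *Let Assumption 1 hold, and let $\lambda_j\ge0$ satisfy $\sum_{j\ge0}\lambda_j\le1$. For every $\delta\le\delta_0$ there is a $\delta$-net on which*

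$$
\hat\nu-\nu\;\ge\;c\lambda_j-C\big(\sqrt\epsilon+\delta/\sqrt\epsilon\big)
$$

*for all $j$ and all admissible $\epsilon\in[2^{-j},2^{1-j})$. There is also a $\delta$-net on which the same lower bound holds for $N^{-1}\sum_i|q_\epsilon(x_i)-q(x_i)|$. Both nets are maximal $\delta$-separated subsets of $\Omega$.*

The greedy algorithm returns such a net from any raw data that list its points first. Two choices of $\lambda_j$ are of interest.

- Take a single $\lambda_j$ equal to $1$. For any rule with $\epsilon(\delta)\to0$ and $\epsilon(\delta)/\delta^2\to\infty$, there are then $\delta$-nets along which the committor does not converge, and $\delta$-nets along which the rate does not converge.
- Take $\lambda_j=1/n$ for $j<n=\lceil2\log_2(1/\delta)\rceil$. For small $\delta$, the error is then at least $c/\log(1/\delta)$ simultaneously for all bandwidths with
$$\delta\log^2(1/\delta)\le\sqrt\epsilon\le\log^{-2}(1/\delta).$$
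Within this window, no selection rule improves the worst-case order in Corollary 2(c), even if it knows the exact solution.

## V. Application: delta-nets extracted from random data

Theorem 1 reduces the analysis of a subsampling scheme to that of the scalar statistic $D(\epsilon)$. We apply it to the greedy algorithm, whose output points are dependent.

**Theorem 4.** *Let Assumption 1 hold. Let $\varrho$ be a positive Lipschitz probability density on $\Omega$, and fix $K>d$. Apply the greedy algorithm to a Poisson sample of intensity $n\varrho$, scanned in uniformly random order, where $\delta^{-d}\log^2(1/\delta)\le n\le\delta^{-K}$. For small $\delta$, the event $\mathcal N$ that the output is a $\delta$-net has probability at least $1-\delta$. For admissible $\epsilon\le\log^{-2d}(1/\delta)$,*

$$
\mathbb E\big[\mathbf 1_{\mathcal N}\,\mathrm{Err}(\epsilon)\big]\le C\Big[\sqrt\epsilon+\Big(\frac{\delta\log(1/\delta)}{\sqrt\epsilon}\Big)^{d}\Big].
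$$

*Furthermore,*

$$
\mathbb E\big[\mathbf 1_{\mathcal N}\,\mathrm{Err}(\epsilon^\dagger)\big]\le C\big(\delta\log(1/\delta)\big)^{d/(d+1)}.
$$

*Here the constants also depend on $\varrho$ and $K$.*

The net has $N\asymp\delta^{-d}$ points, so the last rate is $N^{-1/(d+1)}$ up to logarithms. Convergence already holds when the kernel covers only polylogarithmically many points of the net.

## VI. Discussion

On a general delta-net, the density renormalization in `tm-mmap` does not by itself remove the influence of the sampling. It does so at most bandwidths, and the Ksum test finds one of them. A data-dependent bandwidth is therefore part of what makes the method consistent.

The lower bound (2) is carried by the partition function. The error in the rate alone may be smaller through cancellation. The sign in (2) resembles Willerton's inequality between the spread and the magnitude of a positive definite metric space [19].

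The analysis has several limitations. The data must cover the whole torus, whereas molecular data usually omit regions of high free energy. The functions $\mu$ and $M$ are taken to be exact, and the kernel is not sparsified. The constants are not explicit, and we do not track their dependence on $\beta$. Finally, Corollary 2(b) gives consistency of the unpenalized test only when its list grows in length and its largest bandwidth tends to zero.

## VII. Conclusion

Under Assumption 1, we have established the following for `tm-mmap` on delta-nets.

- The Ksum slope deficit bounds the total error from above, and its value at twice the bandwidth bounds that error from below, both up to $O(\sqrt\epsilon)$.
- The errors are summable over the admissible dyadic bandwidths, and the penalized Ksum test is quasi-optimal in the sense of Corollary 2(c).
- No rule $\delta^2\ll\epsilon(\delta)\ll1$ works for all nets, and the worst-case rate $1/\log(1/\delta)$ is sharp in the window of Section IV.
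- For the random nets of Theorem 4, the same test achieves a polynomial rate.

## Appendix A: Proof of Theorem 1

The proof uses several standard devices. We split the kernel into two Gaussians with frozen coefficients, as in Friedrichs' approach to the sharp Gårding inequality. We interpolate discrete functions by kernel averages, as in Refs. [10, 11, 14], and differentiate these averages by the covariance identity familiar from Tweedie's formula. The $L^1$ estimate uses Aubin–Nitsche duality.

### 1. Notation and splitting of the kernel

Put $h=\sqrt\epsilon$, and allow $4\delta^2\le\epsilon\le2\epsilon_0$. Lift all functions and measures periodically to $\mathbb R^d$. In an integral over all variables, one variable runs over a period cell and the others over $\mathbb R^d$. By periodicity it does not matter which. Let $\kappa(x,y)=(2\pi\epsilon)^{-d/2}k_\epsilon(x,y)$ if $x-y$ is the periodic difference used by the algorithm, and $\kappa(x,y)=0$ otherwise. The norm $\|\cdot\|$ is that of $L^2(\Omega)$.

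We use the majorants

$$
G(u)=h^{-d}e^{-c|u|^2/\epsilon},\qquad \ell(x)=e^{-c\,\mathrm{dist}(x,\partial\Omega_{AB})^2/\epsilon}.
$$

The constant $c$ may decrease from line to line, so that powers of $|u|/h$ are absorbed. Assumption 2 gives $\int G(x-y)\rho(dy)\le C$. The part of this integral over $|x-y|\ge\mathrm{dist}(x,\partial\Omega_{AB})$ is at most $C\ell(x)$. Also, $\int\ell\,dx+\int\ell\,d\rho\le Ch$.

Let $\gamma(u)=\pi^{-d/2}e^{-|u|^2}$ and $\Gamma(u)=(2\pi)^{-d/2}e^{-|u|^2/2}$. For profiles $\xi,\xi'$ on $\mathbb R^d$, write

$$
\xi_z(x)=h^{-d}|M(z)|^{-1/2}\,\xi\big(M(z)^{-1/2}(x-z)/h\big),\qquad(\xi\star\xi')(v)=\int\xi(u)\xi'(u+v)\,du.
$$

Then $\gamma\star\gamma=\Gamma$, and differentiation gives

$$
\nabla_z\log\gamma_z(x)=\tfrac2\epsilon M(z)^{-1}(x-z)+O(1+|x-z|^2/\epsilon).\tag{A1}
$$

**Lemma 5.** *Let $\xi,\xi'$ be fixed polynomials times $\gamma$, and let $\omega$ be a fixed Lipschitz function on $\Omega$. Then*

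$$
\int\omega(z)\xi_z(x)\,dz=\omega(x)\int\xi+O(h),\tag{A2}
$$

$$
\int\omega(z)\xi_z(x)\xi'_z(y)\,dz=\omega(x)(\xi\star\xi')_x(y)+O(h)G(x-y),\tag{A3}
$$

$$
\epsilon^j\partial_\epsilon^j\kappa(x,y)=2^{-j}|M(x)|^{1/2}(\Delta^j\Gamma)_x(y)+O(h)G(x-y),\qquad j=0,1,2.\tag{A4}
$$

*Proof.* Replace $\omega(z),M(z)$ by $\omega(x),M(x)$. By the mean value theorem, the integrand in (A3) changes by at most $C|x-z|G(x-z)G(y-z)$, whose integral is $O(h)G(x-y)$. The frozen integral equals the main term. The proof of (A2) is the same.

In (A4), replacing $M(y)$ by $M(x)$ costs $C|x-y|G(x-y)$. Removing the cutoff affects only $|x-y|\ge\pi$ and costs $O(h)G(x-y)$. The remaining identity is the heat equation. ∎

Define

$$
p(x)=|M(x)|^{-1/2}\!\int\kappa(x,y)\rho(dy),\qquad\sigma=\rho/p,\qquad T(\epsilon)=\iint\kappa\,d\rho\,d\rho,
$$

$$
a(z)=\int\gamma_z\,d\rho,\qquad m(z)=\int\gamma_z\,d\sigma,\qquad
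\theta(z)=\frac1{a(z)}\int\gamma_z(x)\Big(1-\frac{a(z)}{p(x)}\Big)^2\rho(dx).
$$

Thus $p(x_i)=p_i$, $Z_\epsilon=\int\mu\,d\sigma$ and $D=-\epsilon T'/T$. By Assumption 2, the quantities $p,a,m,T,Z_\epsilon$ lie between $c$ and $C$. The quantities $\theta$, $h|\nabla a|$, $h|\nabla m|$ and $|D|$ are at most $C$. We also set

$$
\eta^2=h+\int_{\Omega_{AB}}\big(\theta+\epsilon|\nabla a|^2\big)\,dz .
$$

### 2. The slope deficit

We have $-\Delta\Gamma=\sum_l\partial_l\gamma\star\partial_l\gamma$. By (A1),
$$(\nabla\gamma)_z(x)=-hM(z)^{1/2}\nabla_z\gamma_z(x)+O(h)G(x-z).$$
Hence (A3) and (A4) give

$$
TD=\frac12\int|M|^{1/2}\Big|\int(\nabla\gamma)_z\,d\rho\Big|^2dz+O(h)=\frac\epsilon2\int|M|^{1/2}\,\nabla a^\top M\nabla a\,dz+O(h).\tag{A5}
$$

In particular, $D\ge-Ch$. In the same way, $\Delta^2\Gamma=\Delta\gamma\star\Delta\gamma$ shows that $\epsilon^2T''$ is the integral of a square plus $O(h)$. So $\epsilon^2T''\ge-Ch$. If $\epsilon/2\ge4\delta^2$, Taylor's formula gives

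$$
T(\epsilon/2)-T(\epsilon)\ge\tfrac12T(\epsilon)D(\epsilon)-Ch\ge c|D(\epsilon)|-Ch .
$$

Sum this along a geometric sequence of ratio two. The left side telescopes, and the values of $h$ have a bounded sum. The smallest bandwidth is covered by $|D|\le C$. This proves (3).

### 3. The quadrature weights

**Lemma 6.** *The following hold.*

*(i) $(1-m)^2\le\theta$ and $\epsilon|\nabla m|^2\le C(\theta+\epsilon|\nabla a|^2)$.*

*(ii) $\theta(z)\le C\int G(u)\,(a(z+u)-a(z))^2\,du+C\epsilon$.*

*(iii) If $|z-z'|\le Hh$, then $(a(z)-a(z'))^2\le C_H(\theta(z)+\theta(z'))$.*

*(iv) The integral $\int f\,(1-m-\theta)\,dz$ is $O(h)$ if $f$ is Lipschitz on $\Omega$. It is $O(h+h^\alpha\eta)$ if $f$ vanishes outside $\Omega_{AB}$ and is $\alpha$-Hölder in $\Omega_{AB}$, with $0<\alpha\le1$. The constants depend on the corresponding norm of $f$.*

*Proof.* Note that $\theta(z)\asymp\int\gamma_z(x)(p(x)-a(z))^2\rho(dx)$.

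(i) The number $1-m(z)$ is the mean of $1-a(z)/p$ under the probability measure $\gamma_z\rho/a(z)$, so Jensen's inequality gives the first bound. For the second, apply (A1) and Cauchy–Schwarz to

$$
\nabla m=\frac{\nabla a}a+\int\nabla_z\gamma_z(x)\Big(\frac1{p(x)}-\frac1{a(z)}\Big)\rho(dx).
$$

(ii) Lemma 5 gives

$$
p(x)=\int\gamma_{z'}(x)a(z')\,dz'+O(h),\qquad\int\gamma_{z'}(x)\,dz'=1+O(h).\tag{A6}
$$

Therefore $(p(x)-a(z))^2\le C\int\gamma_{z'}(x)(a(z')-a(z))^2dz'+C\epsilon$. Integrate against $\gamma_z\rho$ and use $\int\gamma_z\gamma_{z'}\,d\rho\le CG(z-z')$.

(iii) Average the inequality
$$(a(z)-a(z'))^2\le2(a(z)-p(x))^2+2(a(z')-p(x))^2$$
with respect to $\rho$ over $|x-z|\le h$. On this ball, both $\gamma_z$ and $\gamma_{z'}$ exceed $c_Hh^{-d}$.

(iv) Expanding the definitions gives the exact identity

$$
1-m(z)-\theta(z)=\int\gamma_z(x)\,\frac{p(x)-a(z)}{p(x)^2}\,\rho(dx).
$$

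Multiply by $f(z)=f(x)+(f(z)-f(x))$ and integrate in $z$. The term with $f(x)$ is $O(h)$ by (A6). If $f$ is Lipschitz, so is the other term. In the second case,

$$
|f(z)-f(x)|\le C|x-z|^\alpha\mathbf 1_{\Omega_{AB}}(z)+C\,\mathbf 1\{|x-z|\ge\mathrm{dist}(z,\partial\Omega_{AB})\},
$$

so the other term is at most $Ch^\alpha\int_{\Omega_{AB}}\theta^{1/2}+C\int\ell$. ∎

By (A2), $Z_\epsilon=\int\mu m\,dz+O(h)$. Part (iv) then gives

$$
Z-Z_\epsilon=\int\mu\,\theta\,dz+O(h).\tag{A7}
$$

Part (ii), the bound $\|a(\cdot+u)-a\|\le|u|\,\|\nabla a\|$, and (A5) give

$$
\eta^2+\int\theta\,dz\le C(|D(\epsilon)|+h).\tag{A8}
$$

We can now prove (2). At bandwidth $2\epsilon$, the function $(\nabla\gamma)_x$ equals $\sqrt2(\nabla\Gamma)_x$ taken at bandwidth $\epsilon$. Since $\nabla\Gamma=-\nabla\gamma\star\gamma$ and $\int\nabla\gamma=0$, Lemma 5 gives

$$
\int(\nabla\Gamma)_x\,d\rho=-\int(\nabla\gamma)_z(x)\,\big(a(z)-a(x)\big)\,dz+O(h).
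$$

The first equality in (A5), at bandwidth $2\epsilon$, now yields

$$
|D(2\epsilon)|\le C\int G(u)\,\|a(\cdot+u)-a\|^2du+Ch .
$$

Applying (iii) in $\lceil|u|/h\rceil$ steps shows that $\|a(\cdot+u)-a\|^2\le C(1+|u|/h)^2\int\theta$. Hence $|D(2\epsilon)|\le C\int\theta+Ch$, and (A7) gives (2).

### 4. The discrete Dirichlet form

Write $[w]=w(y)-w(x)$, and define

$$
W_x(dy)=\kappa(x,y)\varphi(x)\varphi(y)\sigma(dy),\qquad E(v,w)=\frac1\epsilon\iint[v][w]\,W_x(dy)\,\sigma(dx),\qquad\|w\|_E^2=E(w,w).
$$

The row of $P$ at $x$ is $W_x$, normalized. Since $\kappa$ is symmetric,

$$
E(q_\epsilon,w)=0\quad\text{whenever }w=0\text{ on }X\cap(A\cup B).\tag{A9}
$$

Every function $w$ on $X$ satisfies

$$
\frac1\epsilon\iint G(x-y)[w]^2\,d\rho\,d\rho\le C\|w\|_E^2 .\tag{A10}
$$

To see this, partition $\Omega$ into congruent cubes of side between $3h$ and $4h$. Each has mass $\asymp h^d$, and $\kappa\ge ch^{-d}$ on pairs of points in equal or adjacent cubes. Join two cubes whose indices differ by $n\in\mathbb Z^d\setminus\{0\}$ by a lattice path of length $|n|_1$, using translates of one path for each $n$. Apply Cauchy–Schwarz along the path, average over the intermediate points, and sum over the starting cube. The pairs with offset $n$ contribute at most $C(1+|n|)^2e^{-c|n|^2}\|w\|_E^2$, which is summable.

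Let $\bar w(z)$, $\mathrm{Var}_z$ and $\mathrm{Cov}_z$ denote the mean, variance and covariance under the probability measure $\gamma_z\sigma/m(z)$. Put $s_w(z)=(\mathrm{Var}_z(w)/\epsilon)^{1/2}$. By (A10), $\|s_w\|\le C\|w\|_E$. By (A1),

$$
\nabla\bar w=\mathrm{Cov}_z(\nabla_z\log\gamma_z,w)=\tfrac2\epsilon M^{-1}\mathrm{Cov}_z(x,w)+O(hs_w),\qquad|\nabla\bar w|\le Cs_w.\tag{A11}
$$

For $\alpha\in\{\frac12,1\}$, let $\mathcal V_\alpha$ consist of the continuous functions on $\Omega$ that are constant on $A$ and on $B$ and have $C^{1,\alpha}(\overline{\Omega_{AB}})$ norm at most $C$. Thus $q\in\mathcal V_1$.

**Lemma 7.** *Let $v\in\mathcal V_\alpha$, and let $w$ be a function on $X$.*

*(i) We have*
$$E(v,w)=\int\mu\,m^2\,\nabla v^\top M\nabla\bar w\,dz+O\Big(h\|w\|_E+\int(h^\alpha+\ell)\,s_w\,dz\Big).$$
*If instead $v$ is a fixed smooth function on $\Omega$, the same holds with error $O(h\|w\|_E)$.*

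*(ii) Suppose that $v\in W^{2,2}(\Omega_{AB})$ and that $w=0$ on $X\cap(A\cup B)$. With $\psi=-\nabla\cdot(\mu M\nabla v)$,*
$$\Big|E(v,w)-\int_{\Omega_{AB}}\psi\,\bar w\,dz\Big|\le C\eta\|w\|_E .$$

*(iii) We have $|E(q,v)-\mathcal E(q,v)|\le C\eta^2$, and*
$$E(q,q)\le\mathcal E(q,q)-\int\mu\,(\nabla q^\top M\nabla q)\,\theta\,dz+Ch .$$

*Proof.* (i) Since $\varphi^2|M|^{1/2}=\mu$, Lemma 5 gives

$$
\kappa(x,y)\varphi(x)\varphi(y)=\mu(x)\Gamma_x(y)+O(h)G(x-y)=\int\mu(z)\gamma_z(x)\gamma_z(y)\,dz+O(h)G(x-y).\tag{A12}
$$

As $v$ is Lipschitz, $\|v\|_E\le C$. By (A10) and Cauchy–Schwarz,

$$
E(v,w)=\frac2\epsilon\int\mu\,m^2\,\mathrm{Cov}_z(v,w)\,dz+O(h\|w\|_E).
$$

Under $\gamma_z\sigma/m(z)$, the remainder $v(x)-v(z)-\nabla v(z)^\top(x-z)$ has root mean square at most $Ch(h^\alpha+\ell(z))$. For smooth $v$ the bound is $Ch^2$. Inserting this expansion and using (A11) proves (i).

(ii) The error in (i) is at most $C\sqrt h\|w\|_E$. Since $\nabla v$ vanishes outside $\Omega_{AB}$, Lemma 6(i) shows that replacing $m^2$ by $1$ costs at most $C\eta\|w\|_E$. Green's formula then leaves a boundary term bounded by $C\int_{\partial\Omega_{AB}}|\bar w|\,dS$.

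For $z\in\partial\Omega_{AB}$, the set $A\cup B$ contains a ball of radius $h$ within distance $2h$ of $z$. This ball has mass at least $ch^d$, and $w$ vanishes on it. Hence

$$
\bar w(z)^2\le C\iint G(x-z)G(y-z)[w]^2\,\rho(dx)\rho(dy).
$$

We have $\int_{\partial\Omega_{AB}}G(x-z)G(y-z)\,dS(z)\le Ch^{-1}G(x-y)$. So (A10) gives $\int_{\partial\Omega_{AB}}\bar w^2\,dS\le Ch\|w\|_E^2$, which proves (ii).

(iii) Apply (i) to the pair $(q,v)$. Since $q\in\mathcal V_1$ and $s_v\le C$,

$$
E(q,v)=\int\mu\,m^2\,\nabla q^\top M\nabla\bar v\,dz+O(h).
$$

By (A1), the mean of $x-z$ under $\gamma_z\sigma/m(z)$ is $\epsilon M\nabla m/(2m)+O(\epsilon)$. Therefore

$$
\bar v-v=\frac{\epsilon}{2m}\nabla v^\top M\nabla m+O(h^{1+\alpha}+h\ell),\qquad|\bar v-v|\le Ch .
$$

Write $\bar v=v+(\bar v-v)$ and integrate the second part by parts in $\Omega_{AB}$. The boundary term is $O(h)$, and $\nabla\cdot(\mu m^2M\nabla q)=2\mu m\,\nabla m^\top M\nabla q$. With $f=\mu\nabla q^\top M\nabla v$, Lemma 6(i) gives

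$$
E(q,v)=\int fm^2\,dz-\epsilon\int\mu\,(\nabla m^\top M\nabla q)(\nabla m^\top M\nabla v)\,dz+O(h+h^\alpha\eta).
$$

By Lemma 6(iv),

$$
\int fm^2\,dz=\mathcal E(q,v)-\int f\,\big[2\theta-(1-m)^2\big]\,dz+O(h+h^\alpha\eta).
$$

The first claim follows from Lemma 6(i) and $\sqrt h\le\eta$. For $v=q$ we have $\alpha=1$, $f\ge0$ and $2\theta-(1-m)^2\ge\theta$, and the term containing $\nabla m$ is nonpositive. Since $\eta\le C$, the second claim follows. ∎

### 5. The committor, the current and the rate

**Lemma 8.** *We have*

$$
\int|q_\epsilon-q|\,d\rho+\int|Z_\epsilon\hat{\mathcal J}-Z\mathcal J|^2\,d\rho+|Z_\epsilon\hat\nu-Z\nu|\le C\eta^2 .
$$

*Proof.* Put $e=q_\epsilon-q$ on $X$. By (A9) and Lemma 7(ii), $\|e\|_E^2=-E(q,e)\le C\eta\|e\|_E$. Together with Lemma 7(iii), this gives

$$
\|e\|_E\le C\eta,\qquad\|q_\epsilon\|_E^2=E(q,q)-\|e\|_E^2=\mathcal E(q,q)+O(\eta^2).\tag{A13}
$$

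*The committor.* Let $v$ solve $-\nabla\cdot(\mu M\nabla v)=\operatorname{sign}\bar e$ in $\Omega_{AB}$, with $v=0$ on $A\cup B$. The right side is bounded by one. The global $W^{2,2d}$ estimate for the Dirichlet problem [20, Theorem 9.15 and Lemma 9.17] and the Sobolev embedding therefore give $v\in\mathcal V_{1/2}$.

We have $E(v,e)=-E(q,v)$ by (A9), and $\mathcal E(q,v)=0$. Parts (ii) and (iii) of Lemma 7 then give $\int_{\Omega_{AB}}|\bar e|\,dz\le C\eta^2$. On $A\cup B$ we have $|\bar e|\le C\ell$, because $e$ vanishes there and $|e|\le1$ by the maximum principle. Consequently,

$$
\int|e|\,d\rho\le C\iint\gamma_z(x)|e(x)|\,\sigma(dx)\,dz\le C\int(|\bar e|+hs_e)\,dz\le C\eta^2 .
$$

*Local moments.* Put $r(x)=W_x(\mathbb R^d)/\mu(x)\asymp1$ and $\zeta(x)=\int G(x-z)|1-m(z)|\,dz$. For $z\notin\Omega_{AB}$ we have $\int_{\Omega_{AB}}G(x-z)\sigma(dx)\le C\ell(z)$. Hence Lemma 6(i) gives

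$$
\int_{\Omega_{AB}}\zeta^2\,d\sigma\le C\eta^2 .
$$

Note that $uu^\top\Gamma(u)=\big((\nabla^2\gamma+\gamma I)\star\gamma\big)(u)$ and $\int(\nabla^2\gamma+\gamma I)=I$. By (A12), (A2) and (A3),

$$
1-r(x)=\int\gamma_z(x)(1-m(z))\,dz+O(h)=O(h+\zeta),\tag{A14}
$$

$$
\frac1\epsilon\int(y-x)(y-x)^\top W_x(dy)=\mu(x)M(x)+O(h+\zeta).\tag{A15}
$$

*The current.* By definition,
$$\beta Z_\epsilon\hat{\mathcal J}(x)=\frac1{\epsilon\, r(x)}\int\big([q]+[e]\big)(y-x)\,W_x(dy).$$
Replacing $[q]$ by $\nabla q(x)^\top(y-x)$ costs $O(h+\ell(x))$. Thus (A14) and (A15) give

$$
|\beta Z_\epsilon\hat{\mathcal J}-\mu M\nabla q|\le C\big(h+\ell+\zeta\mathbf 1_{\Omega_{AB}}\big)+C\Big(\frac1\epsilon\int[e]^2\,W_x(dy)\Big)^{1/2}.
$$

The square of the right side has $\rho$-integral at most $C\eta^2$.

*The rate.* Put $\chi=\mathbf 1_{\Omega_{AB}}/r$, $f=\mu\nabla q^\top M\nabla q$ and $\Phi(x)=\epsilon^{-1}\int[q]^2W_x(dy)$. The function $\Phi$ is bounded, and as above $\Phi=f+O(h+\ell+\zeta\mathbf 1_{\Omega_{AB}})$. By definition,
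$$\beta Z_\epsilon\hat\nu=\frac1\epsilon\iint\chi(x)[q_\epsilon]^2\,W_x(dy)\,\sigma(dx).$$
Expanding $[q_\epsilon]=[q]+[e]$, we get

$$
\beta Z_\epsilon\hat\nu-\|q_\epsilon\|_E^2=\int(\chi-1)\Phi\,d\sigma+O\Big(\|e\|_E^2+\|e\|_E\Big(\int(\chi-1)^2\Phi\,d\sigma\Big)^{1/2}\Big).
$$

The remainder is $O(\eta^2)$ by (A13) and (A14). On $\Omega_{AB}$ we have $\chi-1=1-r+O((1-r)^2)$, so the main term equals $\int(1-r)f\,d\sigma+O(\eta^2)$. Insert the integral in (A14), and replace $f(x)$ by $f(z)$ at a cost of $O(h)$:

$$
\int(1-r)f\,d\sigma=\int f\,m(1-m)\,dz+O(h)=\int f(1-m)\,dz-\int f(1-m)^2\,dz+O(h).
$$

This is $O(\eta^2)$ by parts (i) and (iv) of Lemma 6. Since $\mathcal E(q,q)=\beta Z\nu$, (A13) completes the proof. ∎

Lemma 8, (A7), (A8) and $Z_\epsilon\asymp1$ imply (1). This finishes the proof of Theorem 1. ∎

## Appendix B: Proof of Theorem 3

**Construction.** Take a maximal subset of $\mathbb R^d/4\mathbb Z^d$ with mutual distances greater than $1$, and let $\Pi$ be its periodic lift. It has covering radius at most $1$ and minimal distance $s>1$. Fix $1/s<t_1<t'<1$. For small $\delta$, choose $t_0\in[t',1]$ so that $2\pi/(4t_0\delta)$ is an integer.

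The sets $\Pi_i=t_i\delta\,\Pi$, $i=0,1$, have mutual distances greater than $\delta$ and covering radius at most $\delta$. Their densities are $n_i\delta^{-d}$ with $n_1-n_0\ge c$, and $\Pi_0$ is $2\pi$-periodic.

Fix a small closed cube $U\subset\Omega$ of side $b$, to be positioned below. Discard the indices $j$ that correspond to no admissible bandwidth. Perpendicular to the first axis, cut from $U$ disjoint slabs $U_j$ of thickness $b\lambda_j$. Cut $U_j$ into stripes of thickness $H2^{-j/2}$ and a remainder, where $H$ is a large constant. Let $V$ be the union of every second stripe.

Keep the points of $\Pi_1$ inside $V$ and the points of $\Pi_0$ outside $V$ that are farther than $\delta$ from $\partial V$. These points are $\delta$-separated. Complete them to a maximal $\delta$-separated set $X$. Every location farther than $2\delta$ from $\partial V$ is already within $\delta$ of a kept point, so no point is added there.

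**Estimates for $\theta$.** Let $2^{-j}\le\epsilon<2^{1-j}$ and $\tau=h+\delta/h$. Take $z$ at distance at least $H2^{-j/2}/4$ from the boundary of its stripe in $U_j$. Comparing the sum over each period cell of $\Pi_i$ with an integral gives

$$
N\delta^da(z)=n_i+O\big(\delta/h+e^{-cH^2}\big),
$$

where $i$ is the type of the stripe. Fix $H$ large and suppose that $\delta/h$ is small. Since $N\delta^d\asymp1$, the values of $a$ at $z$ and at its translate $z'$ in the next stripe differ by at least $c$. By Lemma 6(iii), $\theta(z)+\theta(z')\ge c$. Such points $z$ fill a volume of at least $c\lambda_j-Ch$, so

$$
\int_U\theta\,dz\ge c\lambda_j-C\tau .\tag{B1}
$$

If $\delta/h$ is not small, (B1) holds trivially for large $C$.

The net coincides with $\Pi_0$ outside the $2\delta$-neighborhood of $U$. With $\ell_U(z)=e^{-c\,\mathrm{dist}(z,U)^2/\epsilon}$, the same comparison gives
$$N\delta^da=n_0+O(\tau+\ell_U),\qquad h\nabla a=O(\tau+\ell_U).$$
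By Lemma 6(ii),

$$
\theta+\epsilon|\nabla a|^2\le C(\tau^2+\ell_U).\tag{B2}
$$

**The rate.** Place $U$ in the interior of $A$. Then (B2) gives $\eta^2\le C\tau$. By Lemma 8, (A7) and (B1),

$$
Z_\epsilon(\hat\nu-\nu)=\nu(Z-Z_\epsilon)+(Z_\epsilon\hat\nu-Z\nu)\ge c\lambda_j-C\tau .
$$

Since $Z_\epsilon\asymp1$, this is the first claim.

**The committor.** Place $U$ in $\Omega_{AB}$ so that $\nabla q\ne0$ on $U$. By (A13), Lemma 7(iii) and (B1),

$$
\mathcal E(q,q)-\|q_\epsilon\|_E^2\ge c\lambda_j-C\tau .\tag{B3}
$$

Fix a smooth function $v$ that equals $0$ near $A\cup U$ and $1$ near $B$. Then $\|q_\epsilon\|_E^2=E(v,q_\epsilon)$ by (A9), and $\mathcal E(q,q)=\mathcal E(v,q)$. On the support of $\nabla v$, (B2) and Lemma 6(i) give $m=1+O(\tau)$. Since $\|q_\epsilon\|_E\le C$, Lemma 7(i) and an integration by parts yield

$$
\|q_\epsilon\|_E^2-\mathcal E(q,q)=-\int(\bar q_\epsilon-q)\,\nabla\cdot(\mu M\nabla v)\,dz+O(\tau).
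$$

Finally, $|\bar q_\epsilon-q|\le|\bar e|+Ch$ and $\int|\bar e|\,dz\le C\int|e|\,d\rho$. So the left side of (B3) is at most $C\int|q_\epsilon-q|\,d\rho+C\tau$. This is the second claim. ∎

## Appendix C: Proof of Theorem 4

We use a theorem of Fischer and Noever [17, Theorem 1.1]. Order the vertices of any graph on $n'$ vertices uniformly at random. In each round, accept every remaining vertex that precedes all its remaining neighbors, and delete the accepted vertices and their neighbors. Then, with probability at least $1-(n')^{-2}$, the procedure ends within $C\log n'$ rounds. Its output is that of the sequential greedy algorithm. The localization below is in the spirit of stabilization arguments for random packing [18].

Partition $\Omega$ into cubes of side $\asymp\delta$ and diameter at most $\delta$. The probability that one of them contains no sample point is at most $C\delta^{-d}e^{-c\log^2(1/\delta)}\le\delta$. Hence $\mathbb P(\mathcal N)\ge1-\delta$.

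Fix $z$. Let $\psi$ be the periodization of $x\mapsto h\nabla_z\gamma_z(x)$, and put $Y=\delta^d\sum_{x\in X}\psi(x)$. Then $\int_\Omega\psi=0$ and $|Y|\le C$. On $\mathcal N$ we have $h|\nabla a(z)|\le C|Y|$. Put $k=\lceil C\log(1/\delta)\rceil$ with $C$ large, and $R=2k\delta$. We will show that

$$
\mathbb E|Y|^2\le C\big(h+(R/h)^d\big).\tag{C1}
$$

Since $|Y|\le C$, we may assume that $R\le h$.

**Localization.** Generate the order by independent uniform arrival times in $[0,1]$, and join sample points at distance at most $\delta$. With probability at least $1-C\delta$, the parallel procedure ends within $k$ rounds. The status of a point after $k$ rounds depends only on the sample within distance $R$ of it.

Partition $\Omega$ into congruent cubes $Q$ of side between $R$ and $2R$. Let $Q^+$ be the union of $Q$ and all cubes touching it, and let $X^Q$ be the greedy output for the sample restricted to $Q^+$. Put

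$$
Y_Q=\delta^d\sum_{x\in X^Q\cap Q}\psi(x),\qquad Y'=\sum_QY_Q .
$$

Then $Y'=Y$ with probability at least $1-C\delta$. By separation, $|Y_Q|\le b_Q:=CR^d\sup_Q|\psi|$. Since $R\le h$, the Gaussian decay of $\psi$ gives

$$
\sum_Qb_Q\le C,\qquad\max_Qb_Q\le C(R/h)^d,\qquad\sum_Qb_Q\sup_{Q^+}|\varrho-\varrho(z)|\le Ch .
$$

**Variance.** The variables $Y_Q$ and $Y_{Q'}$ are independent when $Q^+$ and $Q'^+$ are disjoint. Hence
$$\mathbb E|Y'-\mathbb EY'|^2\le C\sum_Qb_Q^2\le C(R/h)^d .$$

**Mean.** Let $\mathbb E_0$ refer to a sample of constant intensity $n\varrho(z)$. Translation invariance gives $\mathbb E_0Y=0$. The localization applies to this sample too, so $|\mathbb E_0Y'|\le C\delta$.

The points of $X^Q$ arrive with intensity $n\varrho(x)\,dx\,dt$ on the set $O_t\subset Q^+$ of locations farther than $\delta$ from those already accepted. By the likelihood formula for jump processes, the relative entropy of this process with respect to its constant-intensity version is

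$$
\mathbb E\int_0^1\!\!\int_{O_t}n\varrho(x)\Big[\log\frac{\varrho(x)}{\varrho(z)}-1+\frac{\varrho(z)}{\varrho(x)}\Big]dx\,dt\le C\sup_{Q^+}|\varrho-\varrho(z)|^2\;\mathbb E\,\#X^Q .
$$

Here $\#X^Q\le Ck^d$, whatever the value of $n$. Pinsker's inequality gives
$$|\mathbb EY_Q-\mathbb E_0Y_Q|\le Cb_Qk^{d/2}\sup_{Q^+}|\varrho-\varrho(z)|.$$
Summing over $Q$, we obtain $|\mathbb EY'|\le C(hk^{d/2}+\delta)$.

Thus $\mathbb E|Y|^2\le C((R/h)^d+h^2k^d+\delta)$. This implies (C1), because $\delta\le h\le\log^{-d}(1/\delta)$. Integrating over $z$ and using (A5) gives

$$
\mathbb E\big[\mathbf 1_{\mathcal N}(|D(\epsilon)|+h)\big]\le C\big(h+(R/h)^d\big).
$$

The first error bound now follows from (1). For the second, use the minimality of $\epsilon^\dagger$ against a power of two with $\sqrt\epsilon\asymp R^{d/(d+1)}$, and apply (1) again. ∎
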